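# SPECTRAL STRENGTH WITHOUT SPEED: THE EVOLVING NEURAL TANGENT KERNEL ON HIGH-FREQUENCY TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper solves the evolving-kernel regime of a shallow ReLU network on the unit circle for a family of high-frequency targets. Recent experiments found that training raises the spectral strength of the Neural Tangent Kernel (NTK) on frequencies 0 and 1, even when the target contains neither, and that this growth accompanies a lower loss. We study population gradient flow at width $m$ on a cosine, triangle wave or similar target of frequency $k\in4\mathbb N$, as $k\to\infty$. The amplitude is a fixed multiple of $\sqrt m/k^2$, above an explicit threshold. We prove that, on an explicit time interval of scale $k^4$, one scalar differential equation determines the loss and the strength at every frequency. The kernel grows along a fixed operator that has 82% of its trace on frequencies 0 and 1. Meanwhile it loses Fourier alignment at frequencies comparable to $k$, and its strength along the target collapses. With random signs and random directions as initialization, this holds for all $m\gtrsim k^4$, which includes targets of unit amplitude. With Gaussian initialization, it holds for $m$ sufficiently large in terms of $k$. For both initializations and all $m\gtrsim k^4$, the evolving network needs time $\Omega(k^4)$ to reach a small relative loss that its frozen kernel reaches in time $O(k^2)$.

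## 1 INTRODUCTION

Under gradient flow on the squared loss, the residual of a network obeys $\partial_tr_t=-T_tr_t$, where $T_t$ is the tangent operator. For a shallow ReLU network on the circle, the infinite-width operator is diagonal in the Fourier basis, and frequency $k$ is learned in time of order $k^2$ (Basri et al., 2019).

Anonymous (2027) examined this picture at finite width. At initialization, a fixed low-frequency block of the operator is within $O(m^{-1/2})$ of its limit. During training they observed growing strength on frequencies 0 and 1, worsening alignment at higher frequencies and, at small width, a lower loss than the frozen kernel achieves. They showed that the expected initial velocity of the kernel cannot explain the growth. They left open both a theory of this regime and whether the added strength causes the lower loss.

We construct targets for which the growth and the loss of alignment can be proved, and for which the comparison of losses is reversed. A target of frequency $k$ and amplitude $A$ has total curvature of order $Ak^2$, while the kinks of the initial network supply only order $\sqrt m$. When this supply falls short, the kinks first gather at the extrema of the target. After that, the loss can decrease only through growth of the weights, which is $k^2$ times slower. Gathering barely rotates the neurons, so the low frequencies see an isotropic population of neurons growing in size.

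**Contributions.** All results concern the targets of Section 3.2 as $k\to\infty$.

- **A lower bound on training time (Section 4).** For sign or Gaussian initialization and every $m\gtrsim k^4$, kernel evolution slows training to small relative loss by a factor $\Omega(k^2)$ (Theorem 1).
- **An exact limit for the moving kernel (Section 5.1).** We compute the trajectory for sign initialization at every $m\gtrsim k^4$, and for Gaussian initialization at sufficiently large $m$ (Theorem 2). In these regimes the lower bound is attained.
- **Strength and alignment (Section 5.2).** In the same regimes, the direction of the kernel's drift is independent of the target, and its size is explicit and can be arbitrarily large. Alignment is preserved at fixed frequencies and lost at frequencies comparable to $k$ (Theorem 3).

## 2 Related work

**Spectral bias and training time.** The fixed-kernel description is due to Jacot et al. (2018); see also Chizat et al. (2019). Zhang et al. (2023) bound from below the time that nonlinear gradient flow needs to learn high modes in shallow ReLU networks. Theorem 1(b) is a bound of that kind. Here it is matched by an exact solution and separated from the same network's frozen kernel. Petrini et al. (2022) find that feature learning can be worse than lazy training, in generalization rather than in time.

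**Kernel evolution and neuron alignment.** Alignment of neurons followed by growth is known for small initialization (Maennel et al., 2018; Boursier et al., 2022), as is its counterpart for kernels (Atanasov et al., 2022). Williams et al. (2019) describe the clustering of kinks in one dimension. Our initialization has order one, and our kernel turns away from the target. Savarese et al. (2019) relate weight norm to total curvature, and Lemma 4 adapts that relation to the circle. Mulayoff et al. (2021) bound the top Hessian eigenvalue at a minimum from below by a weighted curvature. These two results are static. We know of no earlier result that determines the strength at every frequency along a non-lazy ReLU trajectory.

**Finite width over long times.** Glasgow et al. (2025) control finite-width errors beyond logarithmic time for smooth activations; see also Glasgow & Bruna (2026). Their comparison of a neuron's local Hessian with its velocity has an analogue in Appendix C.3. Our main long-time estimate, in Appendix C.2, instead tracks an excess energy, in the spirit of Sandier & Serfaty (2004). It uses homogeneity as Lyu & Li (2020) do. We also use symmetry reduction (Hajjar & Chizat, 2023) and the hyperbolic weight dynamics of Saxe et al. (2014).

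## 3 Setup and the reference model

### 3.1 Network, domain, and dynamics

Inner products and norms refer to the uniform probability measure on the circle. Let $x(\varphi)=(\cos\varphi,\sin\varphi,1)$. A neuron is $\theta=(a,v)$, where $v=(w,b)$ and $w=\rho(\cos\psi,\sin\psi)$. Write $\sigma_v=\max\{v^\top x,0\}$, $h_v=\mathbf 1\{v^\top x>0\}$ and $\operatorname{avg}=\frac1m\sum_{i=1}^m$. The network $f=m^{-1/2}\sum_ia_i\sigma_{v_i}$ follows gradient flow on $\frac12\|f-y\|^2$:

$$\partial_ta_i=m^{-1/2}\langle y-f,\sigma_{v_i}\rangle,\qquad \partial_tv_i=m^{-1/2}a_i\langle y-f,h_{v_i}x\rangle. \tag{1}$$

When $v_i=0$, any function with values in $[0,1]$ may replace $h_{v_i}$ in (1). Our results hold for every absolutely continuous solution. The tangent operator is given by

$$\langle q,T_tq\rangle=\operatorname{avg}\big[\langle q,\sigma_{v_i}\rangle^2+a_i^2|\langle q,h_{v_i}x\rangle|^2\big]. \tag{2}$$

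The *spectral strength* $\mu_j(t)$ is the mean of (2) over an orthonormal basis of $\mathcal F_j=\operatorname{span}\{\cos j\varphi,\sin j\varphi\}$. The relative losses of the evolving and frozen dynamics are

$$\mathcal L(t)=\frac{\|f_t-y\|^2}{\|y\|^2},\qquad \mathcal L_{\rm fr}(t)=\frac{\|e^{-tT_0}(f_0-y)\|^2}{\|y\|^2}.$$

All weights start independently, with $b_i=0$, under one of two laws.

- **(G)** $a_i\sim\mathcal N(0,1)$ and $w_i\sim\mathcal N(0,I_2)$, as in Anonymous (2027).
- **(S)** $a_i$ is a uniform sign and $w_i$ is uniform on the circle of radius $\sqrt2$.

Both have $\mathbb Ea^2=1$ and $\mathbb E\rho^2=2$, so they share the limiting operator $T_\infty=\mathbb ET_0$. Their initial *mass* $M_0=\mathbb E|a|\rho$ is $1$ under (G) and $\sqrt2$ under (S).

### 3.2 Targets

Let $\mathcal C$ be the cone of continuous functions with $q(-z)=q(z)=-q(z+\pi)$ and $q\ge0$ on $[0,\pi/2]$. It contains the triangle wave $\Lambda$, defined by $\Lambda(z)=\pi/4-|z|/2$ on $[-\pi,\pi]$. Write $q_k(\varphi)=q(k\varphi)$. Throughout, we fix a Lipschitz profile $Y\in\mathcal C$ and assume

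$$M_*:=\max\{M:Y-M\Lambda\in\mathcal C\}>M_0,\qquad y=\frac{\sqrt m}{k^2}\,Y_k,\qquad k\in4\mathbb N,\qquad m\ge c_0k^4, \tag{3}$$

where $c_0>0$ is any constant. The target has no frequency below $k$. The main examples are $Y=\tau\cos$, for which $M_*=4\tau/\pi$, and $Y=M_*\Lambda$. Limits are in probability as $k\to\infty$ unless stated otherwise.

### 3.3 The scalar model and its spectrum

Set $\gamma(M)=\langle Y-M\Lambda,\Lambda\rangle$, which is positive for $M<M_*$. Define $u(s)$ and $M(s)$ by

$$\frac{du}{ds}=\gamma(M),\qquad M=M_0\cosh2u+\tfrac32\sinh2u,\qquad u(0)=0. \tag{4}$$

Let $s_*\in(0,\infty]$ be the time at which $M$ reaches $M_*$. For the triangle wave, $s_*=\infty$ and $M(s)\to M_*$. Define the *gain*

$$g(s)=\tfrac12\Big(\sqrt{9+4M(s)^2-4M_0^2}-3\Big).$$

Let $T_+$ be the mean tangent operator of one neuron with $a=\rho=1$, $b=0$ and uniform $\psi$. The eigenvalues of $T_\infty$ and $T_+$ on $\mathcal F_j$ are as follows (Appendix D).

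| | $j=0$ | $j=1$ | even $j\ge2$ | odd $j\ge3$ |
|---|---|---|---|---|
| $\lambda_j$, for $T_\infty$ | $\frac14+\frac3{\pi^2}$ | $\frac14+\frac1{\pi^2}$ | $\frac{j^2+3}{\pi^2(j^2-1)^2}$ | $\frac1{\pi^2j^2}$ |
| $\nu_j$, for $T_+$ | $\frac14+\frac2{\pi^2}$ | $\frac3{16}+\frac1{\pi^2}$ | $\frac{j^2+2}{\pi^2(j^2-1)^2}$ | $\frac1{\pi^2j^2}$ |

## 4 Training time under frozen and evolving kernels

**Theorem 1** (Separation of training times)**.** *Assume (3), with initialization (G) or (S).*

*(a) If $t/k^2\to\infty$, then $\mathcal L_{\rm fr}(t)\to0$.*

*(b) If $t/k^4\to0$, then $\mathcal L(t)\ge\|Y-M_0\Lambda\|^2/\|Y\|^2-o(1)$. This plateau is positive.*

The proof is in Appendix A. When $m\asymp k^4$ the target has bounded amplitude, and the slowdown is a factor $\Omega(\sqrt m)$.

## 5 The evolving kernel

### 5.1 The trajectory

For a neuron with initial values $a_i,v_i,\rho_i$, and for $u=u(s)$, put

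$$a_i^*=|a_i|\cosh u+\rho_i\sinh u,\qquad v_i^*=(\rho_i\cosh u+|a_i|\sinh u)\,v_i/\rho_i .$$

**Theorem 2** (High-frequency limit of gradient flow)**.** *Assume (3), fix $0<s<s_*$, and let $t=k^4s$. Suppose that the initialization is (S), or that it is (G) and $m\ge m_0(k)$ for a suitable function $m_0$ depending on $Y$ and $s$. Then*

$$\Big\|\frac{k^2}{\sqrt m}f_t-M(s)\Lambda_k\Big\|\to0,\qquad \operatorname{avg}\big[(|a_i(t)|-a_i^*)^2+|v_i(t)-v_i^*|^2\big]\to0. \tag{5}$$

*In particular, $\mathcal L(t)\to\|Y-M(s)\Lambda\|^2/\|Y\|^2$.*

The proof is in Appendices B and C. In these regimes, letting $s\downarrow0$ shows that the plateau in Theorem 1 is sharp. For the triangle wave, every fixed positive loss below the plateau is reached in time $\Theta(k^4)$.

### 5.2 Spectral strength and alignment

**Theorem 3** (The trained kernel)**.** *Under the assumptions of Theorem 2, write $g=g(s)$.*

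*(a) The operator $T_t$ converges to $T_\infty+gT_+$ in Hilbert–Schmidt norm, and*

$$\sup_{j\ge0}\Big|\frac{\mu_j(t)}{\lambda_j+g\nu_j}-1\Big|\to0 .$$

*For each fixed $j$, the corresponding spectral subspace of $T_t$ converges to $\mathcal F_j$.*

*(b) The strength along the target collapses: $\langle y,T_ty\rangle/\langle y,T_\infty y\rangle\to0$.*

*(c) Let $j/k\to\chi\in(0,1)$ and fix $\varepsilon>0$. Uniformly over unit eigenfunctions $\xi$ of $T_t$ with eigenvalue at least $\varepsilon\lambda_j$,*

$$\|P_{\mathcal F_j}\xi\|\le\frac{\sin(\pi\chi/2)}{\pi\chi/2}+o(1),$$

*where $P_{\mathcal F_j}$ is the orthogonal projection.*

The proof is in Appendix D. Parts (a) and (b) are compatible because $\mu_k$ averages the cosine and sine directions, and the sine direction takes all of the strength.

For an example, take (S), $y=\cos k\varphi$ and $m=k^4/16$. The frozen kernel reaches any fixed accuracy in time $O(k^2)$. The evolving network stays above relative loss $0.6$ for all $t=o(k^4)$. As $s\uparrow s_*$, its limiting loss falls to $5/3-16/\pi^2\approx0.046$, and $\mu_0$ rises from about $0.55$ to about $2.19$.

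### 5.3 Which directions are strengthened

The target enters the limit $T_\infty+gT_+$ only through the number $g$. Since $\operatorname{tr}T_+=5/4$, frequencies 0 and 1 receive the fraction

$$\frac{\nu_0+2\nu_1}{5/4}=\frac12+\frac{16}{5\pi^2}\approx0.824$$

of the added trace. For our targets, this confirms the hypothesis of Anonymous (2027) that the network, rather than the target, selects the strengthened directions.

The preference is one of absolute size only. The ratio $\nu_j/\lambda_j$ lies in $[4/5,1]$ for all $j$ and is smallest at $j=0$ and $j=1$. Every strength is therefore multiplied by at least $1+4g/5$, and $g$ can be made arbitrarily large by increasing $M_*$.

## 6 Discussion and Conclusion

These examples limit how far the results of Anonymous (2027) can be extended. Concentration of the low-frequency block around $T_\infty$ does not persist through training uniformly over targets, and under (S) it fails for cosines of unit amplitude. Independence from the target extends, within our family, to the direction of the accumulated drift but not to its size. Finally, greater strength does not imply lower loss. The strength can grow by any constant factor at every frequency while training becomes slower by an unbounded factor.

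Several cases remain open. Under (G), we do not quantify $m_0(k)$, so Theorems 2 and 3 are proved only for large amplitudes. Our argument at $m\asymp k^4$ uses that all neurons start with the same $(|a|,\rho)$. We do not treat finite samples, the centered model, profiles with $M_*\le M_0$, or times beyond $s_*$. Theorem 3(c) says nothing about eigenfunctions with eigenvalue $o(\lambda_j)$. Our results are asymptotic, and they do not explain the lower loss observed for mixtures of small frequencies.

## APPENDIX CONTENTS

Appendix A bounds the loss in terms of the mass and proves Theorem 1. Appendix B solves the flow of an infinite symmetric population. Appendix C transfers that solution to finite width, proving Theorem 2. Appendix D proves Theorem 3.

We write $S$ for the fixed time in Theorem 2 and choose $M_1$ with $M(S)<M_1<M_*$. Constants $c,C>0$ may depend on $Y,S,M_1,c_0$. They depend on $k$ only in Appendix C.3. A function is *antiperiodic* if $q(z+\pi)=-q(z)$.

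## A Proof of the training-time bounds

### A.1 Rescaled dynamics

Dots denote derivatives in $s=t/k^4$, and primes denote spatial derivatives. Put

$$F=k^2\operatorname{avg}a_i\sigma_{v_i}=\frac{k^2}{\sqrt m}f,\qquad R=Y_k-F,\qquad E=\tfrac12\|R\|^2,\qquad U(v)=k^2\langle R,\sigma_v\rangle .$$

With $\nabla U(v)=k^2\langle R,h_vx\rangle$, equation (1) gives

$$\dot a_i=U(v_i),\qquad \dot v_i=a_i\nabla U(v_i),\qquad \dot E=-\operatorname{avg}|\dot\theta_i|^2. \tag{6}$$

Since $v^\top\nabla U(v)=U(v)$, each $|v_i|^2-a_i^2$ is conserved. Also $\mathbb E\|f_0\|^2=1/2$ and $m\ge c_0k^4$, so $E(0)=O_P(1)$. By Cauchy–Schwarz,

$$\operatorname{avg}|\theta_i(s)-\theta_i(0)|^2\le sE(0)=O_P(s). \tag{7}$$

### A.2 The excess energy

Define the empirical mass, the deviation from the triangle wave, and the excess energy by

$$\hat M=\operatorname{avg}|a_i||v_i|,\qquad \eta=\hat M\Lambda_k-F,\qquad H=E-\tfrac12\|Y-\hat M\Lambda\|^2+C_1/k .$$

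**Lemma 4.** *If the constant $C_1$ is large enough, then all parameters with $\hat M\le M_1$ satisfy $H\ge0$ and*

$$\|\eta\|^2+\big|\langle R,F\rangle-\hat M\gamma(\hat M)\big|\le CH .$$

*Proof.* For $q\in\mathcal C$, let $G_q$ be the antiperiodic solution of $-\pi G_q''=q$. It is even and nonincreasing on $[0,\pi]$. Since $\Lambda''=\delta_\pi-\delta_0$, integration by parts gives $\max|G_q|=G_q(0)=\langle q,\Lambda\rangle$.

A neuron with $|b|<\rho$ has two kinks $\varphi^\pm$, and

$$\sigma_v''=\sqrt{\rho^2-b^2}\,(\delta_{\varphi^+}+\delta_{\varphi^-})-h_v\,\rho\cos(\cdot-\psi).$$

If $|b|\ge\rho$, the point masses are absent. The function $G_q(k\,\cdot)$ has a primitive of size $O(\|q\|_\infty/k)$. Hence

$$k^2\langle q_k,\sigma_v\rangle=-\tfrac12\sqrt{\rho^2-b^2}\,\big(G_q(k\varphi^+)+G_q(k\varphi^-)\big)+O(|v|\|q\|_\infty/k), \tag{8}$$

with the first term omitted when there are no kinks. Multiplying by $a$ and averaging gives $\langle q_k,\eta\rangle\ge-C\|q\|_\infty/k$.

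Since $R=(Y-\hat M\Lambda)_k+\eta$,

$$H-C_1/k=\langle(Y-M_*\Lambda)_k,\eta\rangle+(M_*-\hat M)\langle\Lambda_k,\eta\rangle+\tfrac12\|\eta\|^2 .$$

Each term on the right is at least $-C/k$. For large $C_1$, each therefore has absolute value at most $H$. The lemma follows from $M_*-\hat M\ge M_*-M_1$ and

$$\langle R,F\rangle=\hat M\gamma(\hat M)-\langle(Y-\hat M\Lambda)_k,\eta\rangle+\hat M\langle\Lambda_k,\eta\rangle-\|\eta\|^2 .\qquad\square$$

### A.3 Proof of Theorem 1

*Part (b).* If $s\to0$, then (7) and the law of large numbers give $\hat M\to M_0$. Now use $H\ge0$ and $\mathcal L=2E/\|Y\|^2$. The plateau is positive because $M_*>M_0$.

*Part (a).* Let $q$ be a trigonometric polynomial and $p=T_\infty^{-1}q$. By the spectral theorem,

$$\|e^{-tT_0}q\|\le\|q-T_0p\|+\sqrt{\langle p,T_0p\rangle/t}.$$

The operator $T_0$ averages independent one-neuron operators $T^{(i)}$ with $0\preceq T^{(i)}\preceq C|\theta_i|^2I$. Therefore

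$$\mathbb E\|q-T_0p\|^2\le\frac Cm\,\mathbb E\big[|\theta_1|^2\langle p,T^{(1)}p\rangle\big]\le\frac Cm\langle p,T_\infty p\rangle .$$

The last step uses (2), finite fourth moments, and the independence of $\psi$ from $(a,\rho)$. Since $\lambda_j\asymp(1+j)^{-2}$, we obtain

$$\mathbb E\|e^{-tT_0}q\|^2\le C(\|q\|^2+\|q'\|^2)(m^{-1}+t^{-1}). \tag{9}$$

By density this applies to $q=y$. As $\|y'\|\le Ck\|y\|$, it gives $\|e^{-tT_0}y\|/\|y\|\to0$.

For the initial output, expand in the real Fourier basis $(\phi)$:

$$\mathbb E\|e^{-tT_0}f_0\|\le\sum_\phi\big(\mathbb E\langle f_0,\phi\rangle^2\big)^{1/2}\big(\mathbb E\|e^{-tT_0}\phi\|^2\big)^{1/2}.$$

At frequency $j$ the first factor is $O((1+j)^{-2})$. The second is at most 1 and tends to zero by (9). The sum thus tends to zero, while $\|y\|$ is bounded below. □

## B The symmetric population flow

In the *population flow*, expectation over a law of neurons replaces $\operatorname{avg}$ in the definition of $F$, and each neuron follows (6). Call a law *symmetric* if $b=0$ and it is invariant under $(a,\psi)\mapsto(a,-\psi)$ and $(a,\psi)\mapsto(-a,\psi+\pi/k)$. Both initial laws are symmetric. We take $k$ large and work while the mass $\bar M=\mathbb E|a|\rho$ is at most $M_1$.

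### B.1 Reduction to a phase variable

For a symmetric law, $F=\tilde F_k$ and $R=\tilde R_k$ with $\tilde F,\tilde R$ even and antiperiodic. Then $R$ integrates to zero on every half circle, so $\dot b=0$. Since $4\mid k$, both kinks $\psi\pm\pi/2$ have phase $k\psi$ modulo $2\pi$. Let $\vartheta\in[0,\pi]$ be the circular distance from $k\psi$ to $0$ if $a<0$, and to $\pi$ if $a>0$.

Put $\Lambda^\vartheta=\frac12(\Lambda(\cdot-\vartheta)+\Lambda(\cdot+\vartheta))$. The formula for $\sigma_v''$ and the symmetries give

$$\tilde F''+k^{-2}\tilde F=2\,\mathbb E[a\rho\,\delta_{k\psi}]=\mathbb E[|a|\rho\,(\Lambda^\vartheta)''].$$

On antiperiodic functions, the second derivative has a bounded inverse in the supremum norm. Hence

$$\tilde F=\mathbb E[|a|\rho\,\Lambda^\vartheta]+O(k^{-2}). \tag{10}$$

Each $\Lambda^\vartheta$ is $\frac12$-Lipschitz and vanishes at $\pi/2$, so $|\Lambda^\vartheta|\le\Lambda$ on $[0,\pi/2]$. Thus

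$$\|\tilde R\|_\infty\le C,\qquad \tilde R\ge(M_*-M_1)\Lambda-Ck^{-2}\quad\text{on }[0,\pi/2]. \tag{11}$$

For $b=0$, write $U(v)=-\rho\,\Gamma(k\psi)$. The function $\Gamma$ is even and antiperiodic, and differentiating $U$ twice in $\psi$ gives

$$-\pi(\Gamma''+k^{-2}\Gamma)=\tilde R. \tag{12}$$

So $\Gamma$ and $\Gamma'$ are bounded uniformly in $k$, and $\Gamma(0)=\langle\tilde R,\Lambda\rangle+O(k^{-2})$. Integrate (12) from 0, and use (11) and $\Gamma'(\pi-z)=\Gamma'(z)$. This yields

$$-\Gamma'(z)\ge c\sin z\quad\text{on }[0,\pi],\qquad \Gamma(\pi/2)=0. \tag{13}$$

Let $p=(|a|,\rho)$, and let $J$ be the matrix that swaps the two coordinates. While $a\ne0$, the flow is

$$\dot p=\Gamma(\vartheta)Jp,\qquad \dot\vartheta=k^2\frac{|a|}\rho\,\Gamma'(\vartheta). \tag{14}$$

The weight $a$ can reach zero only at $\vartheta>\pi/2$. Indeed, $|a|$ increases when $\vartheta<\pi/2$, and the equilibrium $a=0$, $\vartheta=\pi/2$ cannot be reached, by local uniqueness. At a zero the sign of $a$ changes and $\vartheta$ drops to $\pi-\vartheta$. Hence $\vartheta$ is nonincreasing, and $\psi$ moves by at most $\pi/k$ in total.

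We also have $|p(s)|\le C|p(0)|$. The radius decreases only while $\vartheta>\pi/2$, and there $|\dot\rho|/\rho\le C|\dot\vartheta|/\sin\vartheta$. So $\rho$ stays bounded below, locally uniformly over initial data with $a\ne0$, $\rho>0$ and $\vartheta<\pi$.

**Existence.** For finitely supported symmetric laws on such data, these bounds give a symmetric solution until time $S$ or until $\bar M=M_1$. Approximate the initial law by such laws in quadratic Wasserstein distance. At fixed $k$ their residuals are uniformly Lipschitz in $(s,\varphi)$, so the residuals and terminal times converge along a subsequence. Trajectories then converge locally uniformly in their initial data, and the growth bound lets us pass to the limit in $F$. We obtain a symmetric solution on an interval $[0,S_k]$, where $S_k=S$ or $\bar M(S_k)=M_1$. Fix one, and denote it by $\bar\theta,\bar F,\bar R,\bar U$.

### B.2 The high-frequency limit

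**Lemma 5.** *(i) Under either initial law, $S_k=S$ for large $k$, and (5) holds at time $S$ for the population flow, with $\mathbb E$ in place of $\operatorname{avg}$.*

*(ii) Under (S), there are numbers $\varepsilon_L\to0$ as $L\to\infty$ such that $\|\bar F-M_0\Lambda_k\|\le\varepsilon_L+o(1)$ throughout $[L/k^2,(L+1)/k^2]$.*

*Proof.* (i) The initial law of $(p,\vartheta)$ does not depend on $k$, and $\vartheta$ is uniform and independent of $p$. Fix initial data with $a\ne0$, $\rho>0$ and $\vartheta<\pi$. By (14), $|a|/\rho$ stays above half its initial value for a time independent of $k$. By (13) and monotonicity, $\vartheta(s)\to0$ for each $s>0$, along those $k$ with $s\le S_k$.

Dominated convergence in (10) gives $\|\tilde F-\bar M\Lambda\|_\infty\to0$ at such times. Hence $\Gamma(\vartheta)-\gamma(\bar M)\to0$ boundedly. Put $\bar u(s)=\int_0^s\gamma(\bar M)$. Then (14) gives $p(s)=e^{\bar u(s)J}p(0)+o(1)$ in mean square, uniformly on $[0,S_k]$. Therefore

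$$\bar M=M_0\cosh2\bar u+\tfrac32\sinh2\bar u+o(1).$$

Comparing with (4) by Grönwall's inequality gives $\bar u-u\to0$ uniformly. Since $M(S)<M_1$, we get $S_k=S$. Directions move by at most $\pi/k$, so (5) follows.

(ii) Up to time $(L+1)/k^2$ we have $p=(1,\sqrt2)+o(1)$, so $\dot\vartheta\le-ck^2\sin\vartheta$. After time $L/k^2$, this gives $\tan(\vartheta/2)\le e^{-cL}\tan(\vartheta(0)/2)$. Apply (10). □

## C Proof of the finite-width limit

Sections C.1 and C.2 prove Theorem 2 under (S). Section C.3 proves it under (G).

### C.1 Sign initialization: the kinks gather

**Lemma 6.** *For fixed $L$, there is a time $s_0\in[L/k^2,(L+1)/k^2]$ with $H(s_0)\le C\varepsilon_L+o(1)$.*

*Proof.* Let $m_\pm$ count the neurons of each initial sign. Give each neuron probability $1/(2m_\pm)$, and multiply its parameters by $\sqrt{2m_\pm/m}=1+O_P(m^{-1/2})$. By homogeneity, $F$ is unchanged and the rescaled neurons still follow (6). Within each sign, couple their angles to uniform angles by quantiles.

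This places the finite and population flows on one probability space. In this proof, $\mathbb E$ averages over that coupling. Put $\delta=\theta-\bar\theta$ and $D=\mathbb E|\delta|^2$. The empirical distribution function of $n$ uniform points has uniform error $O_P(n^{-1/2})$, so $D(0)=O_P(1/m)$.

Let $N(\theta)=a\sigma_v$, and define Taylor remainders $Q,\bar Q$ by

$$k^2\,\mathbb E[\nabla N(\theta)^\top\delta]=F-\bar F+Q,\qquad k^2\,\mathbb E[\nabla N(\bar\theta)^\top\delta]=F-\bar F-\bar Q .$$

From (6),

$$\tfrac12\dot D=-\|F-\bar F\|^2-\langle F-\bar F,Q\rangle+\langle\bar R,Q+\bar Q\rangle .$$

The reference neurons have $|\bar a|\le C$, $\bar\rho\ge1$ and $\bar b=0$. The ReLU has zero Taylor remainder unless its argument changes sign. Therefore

$$|Q(\varphi)|+|\bar Q(\varphi)|\le Ck^2\,\mathbb E\Big[|\delta|^2+|\delta|\,\mathbf 1\{|\cos(\varphi-\bar\psi)|\le\sqrt2|\delta|\}\Big].$$

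Integrating in $\varphi$ gives $\|Q\|_1+\|\bar Q\|_1\le Ck^2D$. The indicator term is also at most

$$k|\delta|^2+k^{-1}\mathbf 1\{|\cos(\varphi-\bar\psi)|\le\sqrt2/k\}.$$

The last event has probability $O(1/k)$, because the law of $\bar\psi$ is invariant under rotation by $\pi/k$. So $\|Q\|_\infty\le C(1+k^3D)$. Using (11) and $\|Q\|^2\le\|Q\|_1\|Q\|_\infty$, we find

$$\dot D+\|F-\bar F\|^2\le Ck^2(1+k^3D)D .$$

Since $k^3D(0)\to0$, Grönwall's inequality keeps $k^3D\le1$ up to time $(L+1)/k^2$, with probability tending to one. It also gives $\int\|F-\bar F\|^2\,ds=O_P(1/m)$ on that interval. Hence some $s_0$ in the stated range has $\|F-\bar F\|^2=O_P(k^2/m)\to0$.

By (7), $\hat M(s_0)\to M_0$. Lemma 5(ii) then gives $\|\eta(s_0)\|\le\varepsilon_L+o(1)$, and the formula for $H$ in Lemma 4 finishes the proof. □

### C.2 Sign initialization: the weights grow

Continuing the last estimate to time $S$ would cost a factor $e^{Ck^2}$. We use the excess energy instead. Return to the unscaled neurons, and work from $s_0$ until time $S$ or until $\hat M=M_1$.

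Conservation gives $|v_i|^2=a_i^2+1\ge1$. Define

$$p_i=(|a_i|,|v_i|),\quad \hat v_i=\frac{v_i}{|v_i|},\quad \gamma_i=\operatorname{sign}(a_i)U(\hat v_i),\quad \hat\gamma=\gamma(\hat M),\quad \zeta_i=\gamma_i-\hat\gamma .$$

For almost every time, $\dot p_i=\gamma_iJp_i$ and $|\dot\theta_i|^2=|p_i|^2\gamma_i^2+|v_i|^2|\dot{\hat v}_i|^2$. This includes the set where $a_i=0$, since $\dot a_i=U(v_i)$ vanishes almost everywhere on it. Moreover,

$$\dot{\hat M}=\operatorname{avg}|p_i|^2\gamma_i,\qquad \langle R,F\rangle=\operatorname{avg}|a_i||v_i|\gamma_i .$$

Put $Z=\operatorname{avg}|p_i|^2\zeta_i^2$ and $V=\operatorname{avg}|v_i|^2|\dot{\hat v}_i|^2$. Since $\dot H=\dot E+\hat\gamma\dot{\hat M}$, these identities and Lemma 4 give

$$\dot H=-Z-V-\hat\gamma\operatorname{avg}|p_i|^2\zeta_i,\qquad \big|\operatorname{avg}|a_i||v_i|\zeta_i\big|\le CH. \tag{15}$$

It remains to compare the two weights $|p_i|^2$ and $|a_i||v_i|$. Let

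$$\hat u(s)=\int_{s_0}^s\hat\gamma,\qquad P=e^{\hat uJ}(1,\sqrt2),\qquad \Delta=\operatorname{avg}|p_i-P|^2 .$$

Since $0\le\hat\gamma\le C$, both entries of $P$ lie in $[1,C]$. For any $p=(p^{(1)},p^{(2)})$,

$$|p|^2-\frac{|P|^2}{P_1P_2}\,p^{(1)}p^{(2)}=\frac{(p^{(1)}P_2-p^{(2)}P_1)(p^{(1)}P_1-p^{(2)}P_2)}{P_1P_2}=O(|p-P|\,|p|).$$

With (15) and Cauchy–Schwarz, this yields

$$\big|\operatorname{avg}|p_i|^2\zeta_i\big|\le CH+C\sqrt{\Delta Z}.$$

Also $\dot p_i-\dot P=\hat\gamma J(p_i-P)+\zeta_iJp_i$, so $\dot\Delta\le C\Delta+2\sqrt{\Delta Z}$. Add the two differential inequalities and use $C\sqrt{\Delta Z}\le Z+C^2\Delta$. The result is

$$\frac d{ds}(H+\Delta)+V\le C(H+\Delta), \tag{16}$$

with $C$ independent of $k$, $m$ and $L$.

By (7), $\Delta(s_0)\to0$. Lemma 6 and (16) give

$$\sup(H+\Delta)+\int V\,ds\le C\varepsilon_L+o(1).$$

Thus $\hat M=P_1P_2+O(\sqrt{\varepsilon_L})+o(1)$, where $P_1P_2=M_0\cosh2\hat u+\frac32\sinh2\hat u$. Comparison with (4) gives $|\hat u-u|\le C\sqrt{\varepsilon_L}+o(1)$. For large $L$, the mass therefore stays below $M_1$ up to time $S$, with probability tending to one.

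Finally, $\|\eta\|^2\le CH$ controls the output, and $\Delta$ controls the sizes of the weights. The directions are controlled by (7) and by $\operatorname{avg}|\hat v_i(S)-\hat v_i(s_0)|^2\le S\int V\,ds$. Letting $k\to\infty$ and then $L\to\infty$ proves (5). □

### C.3 Gaussian initialization

Fix a large $k$ and let $m\to\infty$. Constants may now depend on $k$. Neurons with small $\rho$ prevent a global Lipschitz estimate, so we compare neurons individually.

Let $\bar\theta_i$ start at $\theta_i(0)$ and follow (6) with residual $\bar R$. Put $\epsilon(s)=\|R-\bar R\|$ and $I(s)=\int_0^s\epsilon$. With probability tending to one, $E(0)\le C$, and then $|\theta_i(s)|\le C|\theta_i(0)|$ on $[0,S]$.

**Lemma 7.** *On this event, with $\omega_i=\rho_i(0)(\pi-\vartheta_i(0))/|\theta_i(0)|$,*

$$|\theta_i(s)-\bar\theta_i(s)|\le C|\theta_i(0)|\min\{1,I(s)/\omega_i\}.$$

*Proof.* Drop the index, normalize $|\theta(0)|=1$ by homogeneity, and put $d=|\theta-\bar\theta|$. Then $d\le C$, and (6) gives

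$$d\,\dot d\le C\epsilon d+Cd^2+\bar a\,(v-\bar v)^\top\big(\nabla\bar U(v)-\nabla\bar U(\bar v)\big). \tag{17}$$

Suppose first that $|a(0)|\le\rho(0)$, so that $|\bar a|\le\bar\rho$ at all times. The functions $h_v$ and $h_{\bar v}$ differ on a set of measure at most $Cd/\bar\rho$. The last term of (17) is then at most $Cd^2$, and $d\le CI$. This suffices because $\omega_i\le\pi$.

Otherwise $\bar a$ never vanishes. Put $\beta=\pi-\bar\vartheta$, $\omega=\bar\rho\beta$ and $\ell=k^2|\bar a|/\bar\rho$. We work while $d\le c\,\omega$, for a small constant $c$. For $|b|<\rho$,

$$\nabla^2\bar U(v)=\frac{k^2}{2\pi\sqrt{\rho^2-b^2}}\sum_\pm\bar R(\varphi^\pm)\,x(\varphi^\pm)x(\varphi^\pm)^\top .$$

At $\bar v$, the vectors $x(\varphi^\pm)$ are orthogonal and have squared length 2. So $\bar a\nabla^2\bar U(\bar v)$ has eigenvalues $0$ and $\ell\tilde R(\beta)/\pi$. The profile $\tilde R$ is Lipschitz, and $\tilde R(0)>0$ by (11). On the segment from $\bar v$ to $v$, the largest eigenvalue of $\bar a\nabla^2\bar U$ is therefore at most $\ell(\tilde R(0)/\pi+C\beta)$.

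On the other hand, (12) and (14) give

$$\frac{\dot\omega}\omega=-\ell\Big(\frac{\Gamma'(\beta)}\beta+\frac{\Gamma(\beta)}{k^2}\Big)=\ell\Big(\frac{\tilde R(0)}\pi+O(\beta)\Big).$$

The leading terms cancel in the derivative of $d/\omega$. While $\beta\le3\pi/4$, we obtain

$$\frac{\mathrm d}{\mathrm ds}\frac d\omega\le\frac{C\epsilon}\omega+C(1+\ell\beta)\frac d\omega. \tag{18}$$

During this period $\dot\beta\ge c\ell\beta$ by (13). Hence $\int\ell\beta\,ds\le C$, and consequently $\omega\ge c\,\omega(0)$.

Once $\beta>3\pi/4$, the quantity $\omega$ is nondecreasing. Along the segment, both kinks have phase within $\pi/3$ of the point from which $\bar\vartheta$ is measured. There $\bar a\bar R<0$ by (11), so the last term of (17) is nonpositive. Thus (18) holds without the term $\ell\beta$.

Grönwall's inequality now gives $d/\omega\le CI/\omega(0)$. If $I(s)/\omega(0)$ is below a small constant, this preserves the condition $d\le c\,\omega$ up to time $s$ and proves the claim, since $\omega\le C$. Otherwise the claim follows from $d\le C$. □

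By the law of large numbers in $C([0,S];L^2)$, $k^2\operatorname{avg}\bar a_i\sigma_{\bar v_i}\to\bar F$. Lemma 7 therefore gives, uniformly in time,

$$\dot I=\epsilon\le C\operatorname{avg}\big[|\theta_i(0)|^2\min\{1,I/\omega_i\}\big]+o(1).$$

As a function of $I$, this average is monotone, and its mean is bounded and continuous. It thus converges to its mean uniformly in $I$. The initial phase is uniform and independent of $(|a|,\rho)$, and $\mathbb E[|\theta|^3/\rho]<\infty$. So the mean is at most $CI\log(e+1/I)$.

The reciprocal of this bound is not integrable at zero. Since $I(0)=0$, comparison of differential equations gives $I(S)\to0$. Hence $\epsilon(S)\to0$ and $\operatorname{avg}|\theta_i(S)-\bar\theta_i(S)|^2\to0$.

By the law of large numbers, both quantities in (5) converge to their population values as $m\to\infty$. Choose $m_0(k)$ so that, for all $m\ge m_0(k)$, the differences are at most $1/k$ with probability at least $1-1/k$. Lemma 5(i) completes the proof. □

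## D Proof of the strength and alignment results

We use three consequences of (5). First, any $o(m)$ neurons contribute $o(1)$ to $\operatorname{avg}|\theta_i|^2$. Second, all but $o(m)$ neurons are active on an arc of half-length $\alpha_i=\pi/2+o(1)$. Third,

$$\hat M\to M(s),\qquad \operatorname{avg}a_i^2\to1+g,\qquad \operatorname{avg}|v_i|^2\to2+g .$$

For the last two limits, note that $\mathbb E|v^*|^2-\mathbb E(a^*)^2=1$, while their sum is $3\cosh2u+2M_0\sinh2u=3+2g$.

### D.1 Strength at every frequency

Let $\hat h(j)$ denote the Fourier coefficients of $h_v$. By (2), $\mu_j=\operatorname{avg}[a_i^2A_j+|v_i|^2B_j]$, where

$$A_j=|\hat h(j)|^2+\tfrac12|\hat h(j-1)|^2+\tfrac12|\hat h(j+1)|^2,\qquad B_j=|\langle\sigma_{v/|v|},e^{\mathrm ij\varphi}\rangle|^2 .$$

Here $|\hat h(j)|=|\sin j\alpha|/(\pi|j|)$ for $j\ne0$, and $\hat h(0)=\alpha/\pi$.

At $\alpha=\pi/2$, integration gives $B_0=1/\pi^2$ and $B_1=1/16$. For $j\ge2$ it gives $B_j=1/(\pi^2(j^2-1)^2)$ when $j$ is even and $B_j=0$ when $j$ is odd. The table in Section 3.3 follows from $\lambda_j=A_j+2B_j$ and $\nu_j=A_j+B_j$ at this arc length.

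For general $\alpha$ and $j\ge2$, we have uniformly

$$\pi^2j^2A_j=1-\cos(2j\alpha)\cos^2\alpha+O(1/j),\qquad B_j=O(j^{-4}).$$

The oscillating term carries the factor $\cos^2\alpha$. So the families $(1+j)^2A_j$ and $(1+j)^2B_j$ are uniformly bounded and equicontinuous at $\alpha=\pi/2$. The three consequences above now give $\sup_j(1+j)^2|\mu_j-\lambda_j-g\nu_j|\to0$.

The one-neuron operator is continuous in Hilbert–Schmidt norm on $\{v\ne0\}$, with norm at most $C|\theta|^2$. By (5), we may replace each neuron by $(a_i^*,v_i^*)$. The law of large numbers then gives $T_t\to T_\infty+gT_+$. The table shows that $\lambda_j+g\nu_j$ is strictly decreasing in $j$, so each fixed spectral subspace converges. This proves (a).

### D.2 The target direction and high-frequency alignment

By (5), $\langle\Lambda_k,F\rangle-\hat MG_\Lambda(0)\to0$. Apply (8) with $q=\Lambda$, noting that $|G_\Lambda|$ attains its maximum only on $\pi\mathbb Z$. The weights $|a_i||v_i|$ are close to the positive numbers $a_i^*|v_i^*|$, whose law does not depend on $k$. It follows that all but $o(m)$ neurons have both kinks within $o(1/k)$ of the lattice $(\pi/k)\mathbb Z$.

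Let $q$ be a complex function with $\|q\|_\infty\le C$ and zero mean on every lattice cell. Suppose that $q(\varphi+\pi/k)=\kappa q(\varphi)$, where $|\kappa|=1$ and $|\kappa-1|\ge c$. We claim that

$$\langle q,T_tq\rangle=o(k^{-2}). \tag{19}$$

The primitive $W(\varphi)=\int_0^\varphi q$ vanishes on the lattice and obeys the same shift relation. Summing a geometric series shows that $W$ has a primitive of size $O(k^{-2})$. Two integrations by parts on the active arc give

$$|\langle q,h_vx\rangle|\le C\sum_\pm\operatorname{dist}\big(\varphi^\pm,(\pi/k)\mathbb Z\big)+Ck^{-2}.$$

This is $O(1/k)$ for every neuron and $o(1/k)$ for all but $o(m)$ of them. Since $\sigma_v=v^\top h_vx$, equation (2) gives $\langle q,T_tq\rangle\le\operatorname{avg}|\theta_i|^2|\langle q,h_{v_i}x\rangle|^2$. This proves (19).

For (b), take $q=Y_k$ and $\kappa=-1$, and note that $\langle Y_k,T_\infty Y_k\rangle\ge ck^{-2}$.

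For (c), let $\Pi$ be the orthogonal projection onto functions that are constant on lattice cells. Apply (19) to $q=e^{\mathrm ij\varphi}-\Pi e^{\mathrm ij\varphi}$, with $\kappa=e^{\mathrm i\pi j/k}$. Uniformly over unit $\phi\in\mathcal F_j$, we obtain

$$\varepsilon\lambda_j\,\langle\xi,\phi-\Pi\phi\rangle^2\le\langle\phi-\Pi\phi,\,T_t(\phi-\Pi\phi)\rangle=o(k^{-2}).$$

Since $\lambda_j\asymp k^{-2}$, this gives $|\langle\xi,\phi\rangle|\le\|\Pi\phi\|+o(1)$. The average of $\phi$ on a cell is its midpoint value times $\sin(\pi j/2k)/(\pi j/2k)$. For $0<j<k$, the midpoint values have mean square 1. Hence $\|\Pi\phi\|=\sin(\pi j/2k)/(\pi j/2k)$, and taking the supremum over $\phi$ proves (c). □
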